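\documentclass[aps,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}
\title{Hierarchical solutions of the Sherrington-Kirkpatrick model to all orders:
Joint expansion in the temperature and the number of hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal replica-symmetry-breaking solution with $K$ hierarchies of
the Sherrington-Kirkpatrick model at zero field. Let $\theta=1-T/T_c$ and
$\eta=1/(2K+1)$. We prove that the order parameters, the stability parameters and
the free energy are given by smooth functions of $\theta$ and $\eta$, up to an
error smaller than every power of $\theta\eta$. The estimate is uniform in $K$ and
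in $T_1\le T<T_c$, for any fixed $T_1>0$. It yields a complete asymptotic expansion
in $\eta$ at every positive temperature below $T_c$, and a complete expansion in
$\theta$ for every $K$. The coefficients of the latter are polynomials in $\eta$
and the rescaled level index. Near $T_c$ we evaluate two orders beyond the leading
one for the order and stability parameters, and one for the free-energy error.
Lopatto's recent results on the Parisi measure are used as an input.
\end{abstract}
\maketitle

\section{Introduction}

The mean-field Ising spin glass, the Sherrington-Kirkpatrick (SK) model, is solved
by Parisi's replica-symmetry-breaking (RSB) construction \cite{Parisi}. Its free
energy is determined by minimizing a functional over probability measures on
$[0,1]$ \cite{Guerra,Talagrand}, and the minimizer is unique \cite{AC2}. At zero
field this Parisi measure consists of a smooth density on an interval and one atom
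at its upper end. Zhou proved this just below the critical temperature
\cite{Zhou}, and Lopatto proved it at all positive temperatures below $T_c$
\cite{Lopatto}. Lopatto has also treated nonzero fields \cite{LopattoField}.

Explicit calculations are often done with $K$ hierarchies, that is, with measures
having $K+1$ atoms. Jani\v s and Kl\'\i\v c \cite{JK} found the leading behavior of
these solutions for $\theta=1-T/T_c\to0$ and arbitrary fixed $K$. The levels are
equally spaced, all stability parameters equal $-\frac43\theta^2/(2K+1)^2$, and the
free energy misses its limit by about $\theta^5/(360K^4)$. They also obtained the
second term of the Edwards-Anderson parameter, but their expansion did not reach
the second terms of the other order parameters. The analysis was later extended to
the de Almeida-Thouless line \cite{JKR} and applied to finite-size corrections
\cite{ABMM}. Far from $T_c$, numerical solutions with many hierarchies show power
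laws in $K$ \cite{OSS}. For $K=\infty$, Crisanti and Rizzo computed long formal
series in $\theta$ \cite{CR}.

Our aim is to determine the dependence on $K$ to all orders, and without
restriction to the critical region. We show that the whole sequence of optimal
zero-field solutions is described by one smooth family of functions of $\theta$
and $\eta=1/(2K+1)$. On any temperature interval bounded away from zero, the error
is smaller than every power of $\theta\eta$. The results of Ref.~\cite{JK} are
leading Taylor coefficients of this family. In particular, the limits
$K\to\infty$ and $T\to T_c$ commute at every order. The equal spacing of the levels
and the degeneracy of the stability parameters both survive the first correction
and are lost at the second.

The obstacle is that the continuous theory is invariant under reparametrization of
the levels, so it does not fix their positions. We remove this degeneracy by an
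exact rewriting of the stationarity equations, and we show that the new system is
stable uniformly in $K$. Several ideas are borrowed. The third derivative of the
self-consistency function on a gap is the central quantity of
Refs.~\cite{Lopatto,LopattoField}. The placement of the levels parallels that of
the knots of a best approximating linear spline \cite{BS,BCSW}. The convexity
argument is that of Auffinger and Chen \cite{AC2}. The expansion in $\eta$ follows
the method used for global errors of one-step integrators \cite{Gragg,HL}.

\section{RSB solutions with $K$ hierarchies and the main result}

We take zero field and $T_c=1$, and write $L=\beta^2$ and $\theta=1-1/\beta$. A
probability measure $\mu$ on $[0,1]$ is encoded by $m(t)=\mu([0,t/L])$,
$0\le t\le L$. With $u_k=\partial_y^ku$ and a Brownian motion $W$, let
\begin{equation}\label{pde}
\partial_tu+\tfrac12(u_2+mu_1^2)=0,\quad u(L,y)=\ln\cosh y,\qquad
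dY_t=mu_1(t,Y_t)\,dt+dW_t,\quad Y_0=0 .
\end{equation}
The Parisi functional is
\begin{equation}
P(m)=\ln2+u(0,0)-\frac1{2L}\int_0^Lt\,m(t)\,dt .
\end{equation}
Its minimum $P_*$ is $-\beta$ times the free-energy density. Stars refer to the
minimizer $\mu_*$, and primes denote derivatives in $t$.

We use the following standard facts \cite{AC1,AC2,JT}; see also Sec.~2 of
Ref.~\cite{Lopatto}. The function $u$ is even in $y$, we have
$0<u_2\le1-u_1^2$, and every $u_k$ with $k\ge1$ is bounded uniformly in $m$. For a
polynomial $A$ in $u_1,u_2,\dots$ we call $\av A(t)=\mathbb E\,A(t,Y_t)$ a
\emph{moment}. Moments depend continuously on $m\in L^1$, uniformly in $t$. Along
$Y$,
\[
du_k=-\frac m2\sum_{i=1}^{k-1}\binom ki u_{i+1}u_{k-i+1}\,dt+u_{k+1}\,dW .
\]
It\^o's formula and Eq.~\eqref{pde} therefore give two systems of equations,
\begin{equation}\label{chain}
\av A'=\av{A^{(0)}}+m\av{A^{(1)}},\qquad
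\partial_tu_k(t,0)=-\tfrac12\big[u_{k+2}+m\,\partial_y^k(u_1^2)\big](t,0).
\end{equation}
Here $A^{(0)},A^{(1)}$ are polynomials, with rational coefficients if $A$ has them.
We define
\begin{equation}
f=\av{u_1^2}-\frac tL,\quad R=\av{u_2^2},\quad F=\av{u_3^2},\quad G=\av{u_2^3},\quad
J=\av{u_4^2-12mu_2u_3^2+6m^2u_2^4}.
\end{equation}
The first variation of $P$ is $\frac12\int f\,\delta m\,dt$, and
\begin{equation}\label{derivs}
f'=R-\frac1L,\quad R'=F-2mG,\quad F'=\av{u_4^2-6mu_2u_3^2},\quad
G'=3\av{u_2u_3^2-mu_2^4},\quad \av{u_2}'=-mR .
\end{equation}
Where $m$ is constant, $f'''=J$ and $J'=H$. Here $H$ is a polynomial in $m$ with
moments as coefficients, and $H=\av{u_5^2}$ for $m=0$. By parity,
$f(0)=F(0)=\av{u_5^2}(0)=0$.

For every $\beta>1$, Theorem 1.1 of Ref.~\cite{Lopatto} states that $\mu_*$ has
support $[0,q_+]$ with $0<q_+<1$. It is the sum of an atom at $q_+$ and a density
$\rho\in C^\infty([0,q_+])$. Put $t_+=Lq_+$. By optimality $f_*=0$ on $[0,t_+]$, so
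Eq.~\eqref{derivs} gives there
\begin{equation}\label{onshell}
m_*=\frac{F_*}{2G_*},\qquad m_*'=\frac\rho L=\frac{J_*}{2G_*},\qquad
J_*'=H_*-2J_*\frac{G_*'}{G_*}.
\end{equation}
Values at $t_+$ are taken from the left, and the last identity uses
$\partial_mJ=-4G'$. In Appendix~\ref{app:pos} we deduce the following lemma from
the estimates of Ref.~\cite{Lopatto}.

\begin{lemma}\label{lem:pos}
For $\beta>1$ we have $J_*>0$ on $[0,t_+]$ and $f_*<0$ on $(t_+,L]$.
\end{lemma}

By a \emph{$K$-RSB solution} we mean a minimizer of $P$ among measures with at most
$K+1$ atoms. One exists by compactness, and we denote the minimum by $P_K$. It has
exactly $K+1$ atoms. Otherwise adding an atom could not lower $P$, and convexity
would make it equal to $\mu_*$, whose support is infinite. Let the atoms be
$q_0<\dots<q_K$ and let $t_j=Lq_j$. Write $m_j$ for the value of $m$ on the
\emph{cell} $[t_{j-1},t_j)$, with $t_{-1}=0$ and $m_0=0$. The stability (replicon)
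parameters are
\[
\Lambda_j=1-\beta^2R(t_j),\qquad 0\le j\le K .
\]
Reference~\cite{JK} counts the levels in the opposite direction. Its $q$, $Q$,
$\Delta\chi_l$, $m_l$ and $\Lambda_l$ are our $q_0$, $q_K$, $q_{K-l+1}-q_{K-l}$,
$m_{K-l+1}$ and $\Lambda_{K-l}$. Finally, we set
\[
\eta=\frac1{2K+1},\qquad x_j=(2j+1)\eta,\qquad c_j=2j\eta .
\]

\begin{theorem}
Consider the SK model at zero field and fix $\theta_1\in(0,1)$. There are
$C^\infty$ functions $\mathsf q,\mathsf m,\mathsf l$ on
$[0,\theta_1]\times[0,1]^2$ and $\mathsf p$ on $[0,\theta_1]\times[0,1]$ with the
following property. For every integer $r\ge1$, every $K\ge0$, every
$0<\theta\le\theta_1$ and every $K$-RSB solution,
\begin{equation}\label{main}
\begin{aligned}
q_j&=\theta\,\mathsf q(\theta,\eta,x_j)+O\big((\theta\eta)^r\big),&
m_j&=\theta\,\mathsf m(\theta,\eta,c_j)+O\big((\theta\eta)^r\big)\quad(j\ge1),\\
\Lambda_j&=-\theta^2\eta^2\,\mathsf l(\theta,\eta,x_j)+O\big((\theta\eta)^r\big),\qquad&
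P_K-P_*&=\theta^5\eta^4\,\mathsf p(\theta,\eta)+O\big((\theta\eta)^r\big).
\end{aligned}
\end{equation}
The implied constants depend only on $r$ and $\theta_1$. Moreover:

(i) Every Taylor coefficient of these functions at $\theta=0$ is a polynomial in
$\eta$ and $x$ with rational coefficients. The first ones are
\begin{subequations}\label{near}
\begin{align}
\mathsf q&=x\Big\{1+\big(1-\tfrac23\eta^2\big)\theta
-\big(\tfrac25+\tfrac35x^2+\tfrac23\eta^2-\tfrac89\eta^4\big)\theta^2\Big\}+O(\theta^3),\label{nearq}\\
\mathsf m&=2x\Big\{1-\big(2+\tfrac23\eta^2\big)\theta
+\big(\tfrac{28}5+\tfrac25x^2+\tfrac{14}{15}\eta^2+\tfrac89\eta^4\big)\theta^2\Big\}+O(\theta^3),\\
\mathsf l&=\tfrac43\Big\{1-\tfrac43\eta^2\theta
+\big(\tfrac{16}5+\tfrac{12}5x^2+\tfrac2{15}\eta^2+\tfrac{20}9\eta^4\big)\theta^2\Big\}+O(\theta^3),\label{nearl}\\
\mathsf p&=\tfrac2{45}+\big(\tfrac4{45}-\tfrac8{81}\eta^2\big)\theta+O(\theta^2).\label{nearp}
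\end{align}
\end{subequations}

(ii) The first $\eta$-derivative of all four functions vanishes at $\eta=0$. For
$\theta>0$, regard $G_*$ as a function of $q=t/L$, put
$I=\int_0^{q_+}(G_*\rho^2)^{1/5}dq$, and define $q(x)$ by
$\int_0^{q(x)}(G_*\rho^2)^{1/5}dq=xI$. Then at $\eta=0$
\begin{equation}\label{far}
\theta\mathsf q=q(x),\qquad \theta\mathsf m=\int_0^{q(x)}\!\rho\,dq,\qquad
\theta^2\mathsf l=\tfrac23\beta^4I^2\,(G_*^3\rho)^{1/5}(q(x)),\qquad
\theta^5\mathsf p=\frac{\beta^6I^5}{90}.
\end{equation}
\end{theorem}

In the proof, constants do not depend on $K$ or $j$. They do not depend on
$\theta\le\theta_1$ either, unless $\theta$ is said to be fixed.

\section{A nondegenerate form of the stationarity equations}

\subsection{Exact equations on the cells}

The derivative of $P$ with respect to $t_j$ is $-\frac12\mu(\{q_j\})f(t_j)$. Since
$f(L)<0$, a $K$-RSB solution has $t_K<L$. As $f(0)=0$, it satisfies
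\begin{equation}\label{stat}
f(t_j)=0\quad(0\le j\le K),\qquad \int_{t_{j-1}}^{t_j}f\,dt=0\quad(1\le j\le K).
\end{equation}
Thus $\Psi(t)=\int_{t_0}^tf$ has a double zero at each $t_j$ and solves $\Psi''''=J$
in each cell. Put $\delta_j=t_j-t_{j-1}$ and $\lambda_j=f'(t_j)=-\Lambda_j/L$. In
integrals over $s\in[0,1]$, functions are evaluated at $t_{j-1}+s\delta_j$. For
$j\ge1$, integration by parts gives $\int s(1-s)f''ds=0$, that is,
\begin{equation}\label{mbar}
m_j=\bar m_j:=\frac{\int s(1-s)F\,ds}{2\int s(1-s)G\,ds}.
\end{equation}
In the same way,
\begin{equation}\label{ab}
\lambda_{j-1}=\frac{\delta_j^2a_j}{12},\quad\lambda_j=\frac{\delta_j^2b_j}{12},\qquad
a_j:=12\!\int\! s(1-s)^2J\,ds,\quad b_j:=12\!\int\! s^2(1-s)J\,ds .
\end{equation}
The definitions of $a_j$ and $b_j$ alone imply
\begin{equation}\label{bminusa}
b_j-a_j=6\delta_j\int s^2(1-s)^2H\,ds .
\end{equation}
If $t_0>0$, then $f(0)=f''(0)=f(t_0)=0$ on cell $0$, and
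\begin{equation}\label{half}
\lambda_0=\frac{t_0^2b_0}3,\quad b_0:=\frac32\int(1-s^2)J\,ds,\qquad
R(0)+t_0\int(1-s)F\,ds=\frac1L .
\end{equation}

We now map the cells onto the fixed intervals $\hat I_0=[0,\eta)$ and
$\hat I_j=[c_j-\eta,c_j+\eta)$. Write $t(x)=\theta\int_0^x\gamma$, where $\gamma$
has the constant value $\gamma_j$ on $\hat I_j$ and $t(x_j)=t_j$. Functions of $t$
become functions of $x\in[0,1]$. If $t_0>0$ and $J>0$, we equate the two expressions
for each $\lambda_j$. This shows that $\gamma_j=\kappa w_j$ for a constant $\kappa$,
where
\begin{equation}\label{w}
w_0=b_0^{-1/2},\qquad w_j=a_j^{-1/2}\prod_{i=1}^{j-1}\Big(\frac{b_i}{a_i}\Big)^{1/2},
\qquad\text{and that}\qquad
\Lambda_j=-\frac L3\theta^2\eta^2\kappa^2\prod_{i=1}^j\frac{b_i}{a_i}.
\end{equation}
Above $t_K$ we have $m=1$, so $u(t_K,\cdot)$ is $\ln\cosh$ plus a constant.
Equation~\eqref{derivs} then gives
\begin{equation}\label{D}
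u_2(0,0)=1-\theta D,\qquad D=\int_0^1\gamma(1-m)R\,dx .
\end{equation}
We divide the last equation in \eqref{half} by $\theta$ and set $\bar m_0=0$. The
triple $z=(\gamma,m,\kappa)$ is then a zero of
\begin{equation}\label{FK}
\cF_K(z)=\Big(\gamma-\kappa w,\ \ m-\bar m,\ \
(1-D)(2-\theta-\theta D)+\eta\gamma_0\!\int_0^1(1-s)F(s\eta)\,ds\Big).
\end{equation}

\subsection{The limiting system}

Let $z$ be any element of $\mathcal X=L^\infty(0,1)^2\times\mathbb R$ with
$\inf\gamma>0$ and $\sup|m|<1$, and let $\theta\ge0$. We define $u$ and the moments
by Eq.~\eqref{pde} with $dt=\theta\gamma\,dx$ and $u=\ln\cosh$ at $x=1$. The bounds
on $u_k$ do not require $m$ to be positive or monotone.

Let $\|\cdot\|_k$ be the sum of the sup norms of the $y$-derivatives of order at
most $k$. Suppose that $v_x+\frac12\theta\gamma v_{yy}+bv_y=g$, where $b$ and its
$y$-derivatives are bounded. Differentiating in $y$ and applying the maximum
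principle gives
\begin{equation}\label{lin}
\|v(x)\|_k\le e^{C_k(\xi-x)}\Big(\|v(\xi)\|_k+\int_x^\xi\|g\|_k\Big),\qquad x\le\xi .
\end{equation}
The moment $\av A(\xi)$ equals $v(0,0)$, where $v$ solves this equation with
$b=\theta\gamma mu_1$, $g=0$ and $v(\xi)=A$. Differences of $u$ or $v$ for two
values of $(\theta,z)$ solve equations of the same kind, and so do their
derivatives in $(\theta,z)$. The sources involve only finitely many further
$y$-derivatives. Hence moments are smooth functions of $(\theta,z)$, also at
$\theta=0$, and their first variation is bounded by the $L^1$ norm of the variation
of $(\gamma,m)$. By Eq.~\eqref{chain} they are smooth as maps into the Lipschitz
functions of $x$.

Where $J>0$, we define the counterpart of Eq.~\eqref{FK} by
\begin{equation}\label{F}
\cF(z)=\Big(\gamma-\kappa J^{-1/2}\exp\Big[\frac\theta{10}\int_0^x\frac{\gamma H}J\Big],\ \
m-\frac F{2G},\ \ (1-D)(2-\theta-\theta D)\Big).
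\end{equation}
For $\theta>0$ let
\begin{equation}\label{T}
\omega=(J_*^2/G_*)^{1/5},\qquad\Omega=\int_0^{t_+}\omega\,dt,\qquad
\int_0^{T(x)}\omega\,dt=\Omega x .
\end{equation}
By Eq.~\eqref{onshell}, $W_*(t)=J_*^{-1/2}\exp(\frac1{10}\int_0^tH_*/J_*)$ is a
constant multiple of $1/\omega$. We therefore obtain a zero $z_*$ of $\cF$ by taking
$t(x)=T(x)$, $\theta\gamma_*=\Omega/\omega$, $m=m_*$ and
$\kappa_*=\gamma_*(0)J_*(0)^{1/2}$. At $\theta=0$,
\[
\cF(z)=\Big(\gamma-\kappa(4+6m^2)^{-1/2},\ m,\ 2-2\int\gamma(1-m)\Big),
\]
and we put $z_*=(1,0,2)$.

\begin{lemma}\label{lem:loc}
Consider a sequence of $K$-RSB solutions with $\theta\to\theta_\infty\le\theta_1$
and $\theta\eta\to0$. Then eventually $t_0>0$ and $J>0$ on $[0,t_K)$, and
$z\to z_*(\theta_\infty)$ in $\mathcal X$. The map $\theta\mapsto z_*(\theta)$ is
continuous on $[0,\theta_1]$.
\end{lemma}

\begin{proof}
Suppose first that $\theta_\infty=0$. Since $\av{u_1^2}'=R\le1-\av{u_1^2}$, we have
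$t_K/L\le1-e^{-t_K}$, so $t_K=O(\theta)$. By Eq.~\eqref{chain}, all moments on
$[0,t_K]$ are within $O(\theta)$ of their values for $u=\ln\cosh$, $Y=0$.
Equation~\eqref{mbar} gives $m_j=O(\theta)$, and hence $J=4+O(\theta)$.

Suppose next that $\theta_\infty>0$, so that $K\to\infty$. By continuity of $P$ and
uniqueness of its minimizer, the measures converge weakly to $\mu_*$ at
$\theta_\infty$. All moments then converge uniformly. From $f(t_K)=0$,
Lemma~\ref{lem:pos} and the full support of $\mu_*$ on $[0,q_+]$, we get
$t_K\to t_+$ and $\max\delta_j\to0$. By Eqs.~\eqref{mbar} and \eqref{onshell}, $m$,
$J$ and $H$ converge uniformly on the cells to the continuous functions
$m_*,J_*,H_*$ on $[0,t_+]$.

In both cases $J>0$ eventually. If $t_0=0$, then $f'(0)>0$. For $K\ge1$ this follows
from Eq.~\eqref{ab}, and for $K=0$ we have $f'(0)=1-1/L$. Move the atom at $0$ to a
small $t_0>0$. The new $f$ satisfies $f(t_0)=t_0(f'(0)+o(1))>0$, so $P$ decreases.
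This contradicts minimality. Hence $t_0>0$ and $\cF_K(z)=0$.

In the first case, Eq.~\eqref{bminusa} gives $w=\frac12+O(\theta)$. As
$\int\gamma=t_K/\theta$ is bounded, so is $\gamma$. The last component of
Eq.~\eqref{FK} gives $\int\gamma=1+O(\theta)$, and thus $z=(1,0,2)+O(\theta)$. In
the second case, Eq.~\eqref{bminusa} gives $w_j=W_*(t_j)+o(1)$ uniformly, so
$\int_0^{t(x)}dt/W_*=\theta\kappa(x+o(1))$. Taking $x=1$ shows that
$\kappa\to\kappa_*$. Then $t(x)\to T(x)$ uniformly, and $z\to z_*$.

The same arguments apply to a sequence of Parisi measures, with Eq.~\eqref{onshell}
in place of the cell equations. This gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:inv}
The derivative $\cA_\theta=D\cF(z_*)$ is invertible on $\mathcal X$ for
$0\le\theta\le\theta_1$. The solution $z_*$ is smooth in $(\theta,x)$, and
$\cA_\theta^{-1}g$ is smooth in $(\theta,x)$ whenever $g$ is.
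\end{lemma}

\begin{proof}
At $\theta=0$,
\begin{equation}\label{A0}
\cA_0\dot z=\Big(\dot\gamma-\tfrac12\dot\kappa,\ \dot m,\ 2\int(\dot m-\dot\gamma)\Big),
\end{equation}
which is invertible. Now fix $\theta>0$. The terms of $\cA_\theta\dot z$ that
contain $\dot\gamma(x)$ or $\dot m(x)$ pointwise form a triangular multiplication
operator with unit diagonal. The remaining terms are variations of moments, of an
integral over $[0,x]$, or of scalars. They are Lipschitz in $x$, so they define a
compact operator. Hence $\cA_\theta$ is Fredholm of index zero. By
Eq.~\eqref{chain} these terms also have one more $x$-derivative than $\dot z$.
Solving first for $\dot m$ and then for $\dot\gamma$, we see by induction that
$\dot z$ is smooth whenever $\cA_\theta\dot z$ is.

Let $\cA_\theta\dot z=0$ and $z_s=z_*+s\dot z$, so that $\cF(z_s)=O(s^2)$. Since
$F(0)=0$, we have $\dot m(0)=0$. Also $m_*'>0$ and $m_*(t_+-)<1$. For small $s$,
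therefore, $z_s$ defines an order parameter $m_s(t)$, extended by $1$ beyond
$\ell_s=t_s(1)$. The last two components of Eq.~\eqref{F} give $R_s=1/L+O(s^2)$ on
$[0,\ell_s]$.

Put $N(t)=\int_t^L(m_s-m_*)$. It is $O(s)$ and vanishes beyond $\max(\ell_s,t_+)$.
The interval between $\ell_s$ and $t_+$ has length $O(s)$, and $R_s-R_*=O(s)$ on it.
We apply the convexity inequality \eqref{convex} of Appendix~\ref{app:P} in both
directions and integrate by parts:
\[
\|N\|_{L^2}^2\le C\int(f_s-f_*)(m_s-m_*)\,dt=C\int(R_s-R_*)N\,dt=O(|s|^3).
\]
On the other hand, let $\dot t(x)=\theta\int_0^x\dot\gamma$. Below
$\min(\ell_s,t_+)$,
\[
N(t)=s\Big[\int_t^{t_+}(\dot m-m_*'\dot t)\,dt-\big(1-m_*(t_+-)\big)\dot t(1)\Big]+O(s^2).
\]
The bracket must vanish identically. Hence $\dot t(1)=0$ and $\dot m=m_*'\dot t$.

Set $\xi=\dot t/(\theta\gamma_*)$, so that $\xi(0)=\xi(1)=0$. We have shown that
$\dot z$ is tangent to the family obtained from $z_*$ by the reparametrization
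$x\to x+s\xi(x)$ and the shift $\kappa\to\kappa+s\dot\kappa$. Along this family the
first component of $\cF$ equals
$s\gamma_*(x+s\xi)(\partial_x\xi-\dot\kappa/\kappa_*)$. Thus $\partial_x\xi$ is the
constant $\dot\kappa/\kappa_*$, which forces $\xi=0$ and $\dot\kappa=0$. So
$\dot z=0$, and $\cA_\theta$ is invertible.

The branch $z_*$ is continuous by Lemma~\ref{lem:loc}. By the implicit function
theorem, $z_*$ and $\cA_\theta^{-1}$ are smooth in $\theta$ in the norm of
$\mathcal X$. The induction on $x$-derivatives, applied to $\cF(z_*)=0$ and to
$\cA_\theta\dot z=g$, gives joint smoothness.
\end{proof}

\subsection{Stability uniform in the number of hierarchies}

From now on, a \emph{step function} is constant on each $\hat I_j$ and has $m_0=0$.

\begin{lemma}\label{lem:stab}
For step functions $z,\tilde z$ in a fixed small ball around $z_*$, we have
$\cF_K(z)=\cF(z)+O(\theta\eta)$ and
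\begin{equation}\label{newton}
\cF_K(\tilde z)-\cF_K(z)=\cA_\theta(\tilde z-z)
+O\big((\theta\eta+\|z-z_*\|+\|\tilde z-z_*\|)\,\|\tilde z-z\|\big).
\end{equation}
There is $\sigma_0>0$ such that, if $\theta\eta\le\sigma_0$, the $K$-RSB solution
$z_K$ satisfies
\begin{equation}\label{stab}
\|z_K-z\|\le C\|\cF_K(z)\|
\end{equation}
for every step function $z$ in a fixed small ball around $z_*$.
\end{lemma}

\begin{proof}
Call a quantity small if it and its derivative in $z$ are $O(\theta\eta)$. By
Eq.~\eqref{chain}, the variation of a moment across a cell is small. For
$x\in\hat I_j$ the differences $a_j-J(x)$, $b_j-J(x)$ and $\bar m_j-F(x)/(2G(x))$
are therefore small; for $j=0$ we use $F(0)=0$. The last term in Eq.~\eqref{FK} is
small too. Since $6\int s^2(1-s)^2ds=\frac15$, Eq.~\eqref{bminusa} shows that
\[
\ln\frac{b_i}{a_i}-\frac\theta5\int_{\hat I_i}\frac{\gamma H}J\,dx
\]
is $\theta\eta$ times a small quantity. Summing over $i$, we find that $\cF_K-\cF$
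is small. Taylor's formula for $\cF$ now gives Eq.~\eqref{newton}.

By Lemma~\ref{lem:loc} and compactness, $z_K$ exists as a zero of $\cF_K$ and is as
close to $z_*$ as we wish when $\sigma_0$ is small. As $\cA_\theta^{-1}$ is
uniformly bounded, the error term in Eq.~\eqref{newton} can be absorbed.
\end{proof}

For $\theta\to0$, the convergence in Lemma~\ref{lem:loc} used only
Eq.~\eqref{stat} and $t_0>0$. So below some $K$-independent value of $\theta$, every
stationary point with $K+1$ distinct positive atoms is the $K$-RSB solution. This
identifies our solution with the one expanded in Ref.~\cite{JK}.

\section{Solution of the equations to all orders}

By Eq.~\eqref{stab}, it suffices to construct step functions with small
$\cF_K(z)$. We do this once for small $\eta$ and once for small $\theta$.

\subsection{Expansion in the inverse number of hierarchies}

Call a family of cell values $g_j$ \emph{$\eta$-regular} if, for all $r$ and
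uniformly in $\theta\in[0,\theta_1]$,
\[
g_j=\sum_{k<r}\eta^kg^{(k)}(\theta,c_j)+O(\eta^r)\quad(j\ge1),\qquad
g_0=\sum_{k<r}\eta^kg_0^{(k)}(\theta)+O(\eta^r),
\]
with smooth coefficients. The expansion on cell $0$ is allowed to differ from that
on the other cells. Scalars are treated like $g_0$. For values at the points $x_j$
we require a single expansion for all $0\le j\le K$. Let $\hat z$ be the step
function with the values $z_*(c_j)$.

\begin{lemma}\label{lem:eta}
Let $z$ be an $\eta$-regular step function with $z=\hat z+O(\eta)$. Then $u(0,0)$,
all values $\av A(x_j)$, and $\cF_K(z)$ are $\eta$-regular. For $z=\hat z$, the
moments differ from those of $z_*$ by $O(\eta^2)$, and $\cF_K(\hat z)=O(\eta^2)$.
\end{lemma}

\begin{proof}
By the Lipschitz dependence on $z$, we may truncate the expansion of $z$ at a high
order. Let $S_{x,\eta}$ be the backward flow of Eq.~\eqref{pde} from $x+\eta$ to
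$x-\eta$, with $\gamma$ and $m$ frozen at the values of their truncated expansions
at $x$. Let $U(x)$ be a polynomial in $\eta$ with leading term $u_*(x)$. Its other
coefficients are to be smooth in $(\theta,x)$ with values in
$C_b^\infty(\mathbb R)$. Repeated use of the differential equation expands the
defect
\[
S_{x,\eta}U(x+\eta)-U(x-\eta)
\]
in powers of $\eta$, with coefficients of the same kind and with remainders bounded
in every $\|\cdot\|_k$.

For $U=u_*$ the defect is $O(\eta^2)$. Suppose it is
$2\eta^{p+1}d(x)+O(\eta^{p+2})$ with $p\ge1$. Adding $\eta^pv$ to $U$ changes it by
$2\eta^{p+1}\cL v+O(\eta^{p+2})$, where
\[
\cL=\partial_x+\theta\gamma_*\big(\tfrac12\partial_y^2+m_*u_{*1}\partial_y\big).
\]
We solve $\cL v=-d$ with $v(1)=0$ and gain one order. By Eq.~\eqref{lin}, $v$ is
smooth in $(\theta,x)$ with values in $C_b^\infty$. Again by Eq.~\eqref{lin}, one
step multiplies the difference of two solutions by at most $1+C\eta$ in
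$\|\cdot\|_k$. A defect $O(\eta^{p+1})$ thus gives $u(x_j)=U(x_j)+O(\eta^p)$ for all
$j$. Hence $u(x_j)$ is $\eta$-regular.

For $\av A(x_i)$ we apply the same construction to the backward linear equation
whose solution represents this moment. The frozen flow now advances $u$ and this
solution together. The starting point $\xi=x_i$ is treated as an additional smooth
parameter. At each order, the terminal value at $\xi$ is the corresponding
coefficient in the expansion of $A(u_1,u_2,\dots)(\xi)$. The corrections again solve
equations with the operator $\cL$, and they are smooth on $0\le x\le\xi\le1$. One
Taylor expansion across $\hat I_0$ and evaluation at $y=0$ show that $\av A(x_i)$
and $u(0,0)$ are $\eta$-regular.

Inside a cell, Eq.~\eqref{chain} expands each moment with coefficients polynomial in
$s$. So $a_j$, $b_j$, $\bar m_j$ and, by Eq.~\eqref{bminusa},
$\eta^{-1}\ln(b_j/a_j)$ are $\eta$-regular. The Euler-Maclaurin formula handles the
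sums in $w$ and $D$.

For $z=\hat z$ the coefficients are frozen at the midpoints, so the initial defects
are $O(\eta^3)$. The single step across $\hat I_0$ has error $O(\eta^2)$. The
moments are thus accurate to $O(\eta^2)$ at the $x_j$, and by Eq.~\eqref{chain}
everywhere. The weights in $\bar m_j$, $a_j+b_j$ and $b_j-a_j$ are symmetric about
the midpoint. Therefore, for $j\ge1$,
\begin{equation}\label{second}
\bar m_j=m_*(c_j)+O(\eta^2),\quad \sqrt{a_jb_j}=J_*(c_j)+O(\eta^2),\quad
\ln\frac{b_j}{a_j}=\frac{2\eta\theta}5\,\frac{\gamma_*H_*}{J_*}(c_j)+O(\eta^3).
\end{equation}
Write $\ln w_j=-\frac14\ln(a_jb_j)+\frac12\sum_{0<i<j}\ln(b_i/a_i)+\frac14\ln(b_j/a_j)$.
Since $H_*(0)=0$, the last two terms are the trapezoidal rule for the exponent in
Eq.~\eqref{F}, up to $O(\eta^2)$. For the same reason $b_0=J_*(0)+O(\eta^2)$.
Finally $D=1+O(\eta^2)$ by the midpoint rule, and $F=O(\eta)$ on $\hat I_0$.
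\end{proof}

We start from $\hat z$ and improve it inductively. Suppose that
$z=\hat z+O(\eta)$ is $\eta$-regular and $\cF_K(z)=O(\eta^p)$. Let $g$ be the smooth
coefficient of $\eta^p$ in $\cF_K(z)$ on the cells $j\ge1$, together with that of
the scalar component. By Lemma~\ref{lem:inv}, $\dot z=-\cA_\theta^{-1}g$ is smooth.
Let $\dot z_K$ have the values $\dot z(c_j)$ for $j\ge1$, and the values
$(\dot\gamma_0,0)$ on cell $0$.

The difference $\dot z_K-\dot z$ is $O(\eta)$ in $L^1$ and uniformly outside
$\hat I_0$. Hence $\cA_\theta\dot z_K=-g+O(\eta)$ outside $\hat I_0$ and in the
scalar component. On $\hat I_0$, its first component is $\dot\gamma_0$ plus a smooth
function of $\theta$ independent of $\dot\gamma_0$, up to $O(\eta)$. We choose
$\dot\gamma_0$ to cancel the residual there. The second component of $\cF_K$
vanishes on $\hat I_0$ because $m_0=0$. Equation~\eqref{newton} now gives
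$\cF_K(z+\eta^p\dot z_K)=O(\eta^{p+1})$. By induction and Eq.~\eqref{stab},
\begin{equation}\label{etareg}
z_K\ \text{is $\eta$-regular, and}\quad z_K=\hat z+O(\eta^2).
\end{equation}

\subsection{Expansion near the critical temperature}

Let $\Pi$ consist of the families, indexed by $K$, of functions on $[0,1]$ that
equal $\pi(c_j,\eta,s)$ on the cells $j\ge1$ and $\pi_0(\eta,s)$ on cell $0$. Here
$s$ is the relative position in the cell, and $\pi,\pi_0$ are polynomials with
rational coefficients that do not depend on $K$. This class is an algebra. For any
polynomial $\pi$, the sum $2\eta\sum_{i=1}^j\pi(c_i,\eta)$ is a polynomial in $c_j$
and $\eta$, by the formula for sums of powers. This includes the empty sum $j=0$.
Since $c_K=1-\eta$, the class $\Pi$ is closed under $\int_0^x$ and $\int_x^1$. It is
also closed under cell averages with rational polynomial weights.

Call a family \emph{$\theta$-regular} if it has an expansion to all orders in
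$\theta$, with coefficients in $\Pi$ and with remainders uniform in $K$. Let
$z=(1,0,2)+O(\theta)$ be a $\theta$-regular step function. We iterate the second
system in Eq.~\eqref{chain} backward from $x=1$, where the derivatives of
$\ln\cosh$ at $0$ are integers. Each integration gains a factor $\theta$, and all
$u_k$ are bounded. So every $u_k(x,0)$ is $\theta$-regular. We then iterate the
first system forward from $\av A(0)=A(u_1,u_2,\dots)(0,0)$, and find that every
moment is $\theta$-regular. The leading terms of $a_j$, $b_j$ and $G$ are $4$, $4$
and $1$. Using Eq.~\eqref{bminusa} for the products, we conclude that $\cF_K(z)$ is
$\theta$-regular.

Start from $z=(1,0,2)$, for which $\cF_K(z)=O(\theta)$. If
$\cF_K(z)=\theta^pg+O(\theta^{p+1})$, replace $z$ by $z-\theta^p\cA_0^{-1}g$. By
Eq.~\eqref{A0}, the correction is a step function in $\Pi$. By Eq.~\eqref{newton}
and $\cA_\theta=\cA_0+O(\theta)$, the new residual is $O(\theta^{p+1})$.
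Equation~\eqref{stab} shows that $z_K$ is $\theta$-regular.

\subsection{Joining the two expansions}

Let $X$ be one of $q_j$, $m_j$ with $j\ge1$, $\Lambda_j/(\theta\eta)^2$, or
$P_K-\ln2$. We use Eq.~\eqref{w} for the third. Each is obtained from $z_K$ by the
sums, products and evaluations considered above. Therefore, for every $r$,
\begin{equation}\label{two}
X=\sum_{k<r}\eta^kX_k(\theta,x)+O(\eta^r),\qquad
X=\sum_{i<r}\theta^i\pi_i(\eta,x)+O(\theta^r),
\end{equation}
with smooth $X_k$ and rational polynomials $\pi_i$. Here $x$ is $x_j$ or $c_j$. When
$\theta\eta>\sigma_0$, both estimates hold trivially because $X$ is bounded. Letting
$K\to\infty$ shows that $P_*$ is smooth in $\theta$ and that $P_*-\ln2$ has the
coefficients $\pi_i(0)$. So Eq.~\eqref{two} also holds for $X=P_K-P_*$.

The two expansions are compatible. Let $d_{ik}(x)$ be the coefficient of $\theta^i$
in $X_k$ minus the coefficient of $\eta^k$ in $\pi_i$. Then
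$\sum_{i+k<r}\theta^i\eta^kd_{ik}=O(\theta^r+\eta^r)$ at the grid points. Put
$\theta=s\eta$ with $s>0$ arbitrary, and let $K\to\infty$ along grid points tending
to a given $x$. Induction on $i+k$ gives $d_{ik}=0$.

By Borel's lemma, there is a smooth $Z_1(\theta,\eta,x)$ with the Taylor
coefficients $X_k$ at $\eta=0$. The functions
$\pi_i-\partial_\theta^iZ_1(0,\eta,x)/i!$ vanish to all orders at $\eta=0$. So does
their Borel sum $Z_2$, formed with cutoffs in $\theta$ only. Thus $Z=Z_1+Z_2$ has
both expansions in Eq.~\eqref{two}, and
\[
|X-Z|\le C\min(\theta,\eta)^{2r}\le C(\theta\eta)^r .
\]
For $q_j$ and $m_j$ we have $\pi_0=0$, so $Z/\theta$ is smooth. In the next section
we show that the expansions of $P_K-P_*$ start at $\eta^4$ and $\theta^5$, so that
$Z/(\theta^5\eta^4)$ is smooth. Given this, Eq.~\eqref{main} and the polynomial
property in (i) are proved. It remains to evaluate the coefficients.

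\section{Properties of the expansion and the approach to the continuous limit}

\subsection{Order parameters and stability parameters}

Equations~\eqref{etareg} and \eqref{second} and the midpoint rule give
\[
t_j=T(x_j)+O(\eta^2),\qquad m_j=m_*(c_j)+O(\eta^2),\qquad
\kappa^2\prod_{i=1}^j\frac{b_i}{a_i}=(\gamma_*^2J_*)(x_j)+O(\eta^2).
\]
By Eq.~\eqref{T}, $\theta^2\gamma_*^2J_*=\Omega^2(J_*G_*^2)^{1/5}$. By
Eq.~\eqref{onshell}, $J_*=2G_*\rho/L$ and hence $\Omega^5=4L^3I^5$. This proves (ii)
for $\mathsf q$, $\mathsf m$ and $\mathsf l$. The coefficients in
Eqs.~\eqref{nearq}--\eqref{nearl} are computed in Appendix~\ref{app:coef}.

\subsection{Free energy}

Let $m$ be the $K$-RSB solution, $N(t)=\int_t^L(m-m_*)$ and
$p(s)=P(m_*+s(m-m_*))$. We regard $\mu_*$ as a measure in $t$. Since $\Psi$ vanishes
at every $t_j$,
\[
\frac{dp}{ds}(1)=\frac12\int f(m-m_*)\,dt=\frac12\int\Psi\,d\mu_* .
\]
The trapezoidal rule for $dp/ds$ and the bound \eqref{third} of
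Appendix~\ref{app:P} give
\begin{equation}\label{trap}
P_K-P_*=\frac14\int\Psi\,d\mu_*+\frac14\int f_*(m-m_*)\,dt
+O\big(\max(t_K,t_+)\|N\|_\infty^3\big).
\end{equation}
The second integral is zero if $t_K\le t_+$. Otherwise it is $O(|t_K-t_+|^3)$.

If $J$ were constant on a cell $j\ge1$, we would have
$\Psi=J\delta_j^4s^2(1-s)^2/24$, with integral $J\delta_j^5/720$. On cell $0$ we
would have $\Psi=J(t_0^2-t^2)^2/24$, with integral $\frac12J(2t_0)^5/720$.

First fix $\theta$. Then $t_K-t_+=O(\eta^2)$, and $m_j$ is the midpoint value of
$m_*$ up to $O(\eta^2)$ for $j\ge1$. Hence $\|N\|_\infty=O(\eta^2)$. Since
$\lambda_K=O(\eta^2)$, we also have $\Psi=O(\eta^6)$ between $t_K$ and $t_+$,
including at the atom of $\mu_*$. On a cell $j\ge1$, the linear parts of $J$ and of
$m_*'$ give terms odd about the midpoint, which integrate to zero. Such a cell
contributes $\delta_j^5(J_*m_*')(c_j)/720+O(\eta^7)$. Cell $0$ contributes half of
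the analogous term, with error $O(\eta^6)$. As $J_*m_*'=\omega^5/2$ and
$\theta\gamma_*\omega=\Omega$,
\[
P_K-P_*=\frac14\cdot\frac{(2\eta)^4}{720}\cdot\frac{\Omega^5}2+O(\eta^6)
=\frac{\beta^6I^5}{90}\,\eta^4+O(\eta^6).
\]
This completes (ii).

Now let $\theta\to0$, uniformly in $K$. We use the notation $\ell=t_K$,
$\epsilon=\eta\ell$ and the results of Appendix~\ref{app:coef}. The cells $j\ge1$
have length $2\epsilon(1+O(\theta^2))$, and $t_0=\epsilon(1+O(\theta^2))$. Further,
\[
J=4(1-8\theta)+O(\theta^2),\qquad m_*'=2(1-5\theta)+O(\theta^2),\qquad
\Delta:=t_+-\ell=\tfrac23\eta^2\theta^2+O(\theta^3).
\]
The last formula follows by letting $K\to\infty$ in Eq.~\eqref{ell}. Thus
$\|N\|_\infty=O(\theta^2)$, and the last two terms of Eq.~\eqref{trap} are
$O(\theta^7)$. The density of $\mu_*$ contributes
$\frac8{45}(1-13\theta)\eta^4\ell^5+O(\theta^7)$ to $\int\Psi\,d\mu_*$.

The atom has mass $1+O(\theta)$. We have
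$\lambda_K=\frac43\eta^2\theta^2+O(\theta^3)$, and $f''=-2+O(\theta)$ just above
$\ell$. If $\Delta\ge0$, the atom therefore contributes
\[
\tfrac12\lambda_K\Delta^2-\tfrac13\Delta^3+O(\theta^7)=\tfrac{16}{81}\eta^6\theta^6+O(\theta^7).
\]
If $\Delta<0$, then $\Delta=O(\theta^3)$ and $\eta^2=O(\theta)$, and both the
contribution and this expression are $O(\theta^7)$. Inserting Eq.~\eqref{ell}, we
obtain
\[
P_K-P_*=\tfrac2{45}\eta^4\theta^5+\big(\tfrac4{45}\eta^4-\tfrac8{81}\eta^6\big)\theta^6+O(\theta^7).
\]
This gives Eq.~\eqref{nearp} and completes the proof of the Theorem.

\subsection{Consequences}

The leading terms of Eq.~\eqref{near}, and the second term of $\mathsf q$ at $x=1$,
reproduce Ref.~\cite{JK}. They now hold with relative errors uniform in $K$. At
$\eta=0$, the Theorem shows that the Parisi solution has an asymptotic expansion in
$\theta$ to all orders, whose coefficients are the limits of those for finite $K$.
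The first terms, $q_+=\theta+\theta^2-\theta^3+\dots$ and
$m_*(t_+-)=2\theta-4\theta^2+12\theta^3+\dots$, agree with Ref.~\cite{CR}.

The dependence on the level is nontrivial from relative order $\theta^2$ on:
\[
\frac{q_j}{q_K}=x_j\big[1+\tfrac35(1-x_j^2)\theta^2\big]+O(\theta^3),\qquad
\frac{\Lambda_j}{\Lambda_0}=1+\tfrac{12}5(x_j^2-\eta^2)\theta^2+O(\theta^3).
\]
At this order the levels crowd toward the Edwards-Anderson parameter, and the
instability is strongest there.

Part (ii) shows that $2K+1$ remains the natural expansion parameter far from $T_c$.
Indeed,
\[
P_K-P_*=\frac{\beta^6I^5}{90\,(2K+1)^4}\,\big[1+O\big((2K+1)^{-2}\big)\big]
\]
uniformly for $0<\theta\le\theta_1$. With any other shift of $2K$, a term of
relative order $1/K$ would appear.

\section{Conclusions}

We have determined the optimal discrete RSB solutions of the zero-field SK model up
to errors smaller than every power of $\theta/(2K+1)$, on any interval
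$0<T_1\le T<T_c$. At a general temperature, each further order in $1/(2K+1)$
requires one inversion of the same linear operator $\cA_\theta$. Near $T_c$, each
further order in $\theta$ requires only polynomial algebra, and the result is valid
for all $K$ at once.

The expansions are asymptotic, and we do not claim that they converge. The
constants are not controlled as $T\to0$, and nonzero fields are not treated. Away
from $T_c$, the result concerns the optimal solution and not other possible
stationary points. The structure of the Parisi measure and the inequalities quoted
in Appendix~\ref{app:pos} are taken from the preprint \cite{Lopatto}.

\appendix
\section{Expansion coefficients near the critical temperature}\label{app:coef}

Put $\ell=t_K$, $\epsilon=\eta\ell$, $M(t)=\int_0^tm$ and
$M_1(t)=\int_0^t\tilde t\,m(\tilde t)\,d\tilde t$. Below $\ell$, each of
$t,\ell,\epsilon,m$ is $O(\theta)$. At $(\ell,0)$ we have
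$(u_2,u_4,u_6,u_8)=(1,-2,16,-272)$. Backward integration of Eq.~\eqref{chain} gives
\[
u_2(0,0)=1-\ell+O(\theta^2),\qquad u_4(0,0)=-2+8\ell-34\ell^2-8M(\ell)+O(\theta^3).
\]
Also $J(0)=u_4(0,0)^2$ and $G(0)=u_2(0,0)^3$. Forward integration gives
$\av{u_5^2}=256t$, $\av{u_2u_3^2}=4t$ and $\av{u_4^2}'=256t-32m$, each up to
$O(\theta^2)$. Hence
\begin{equation}\label{FGJ}
\begin{aligned}
J&=J(0)+128t^2-32M-48mt+6m^2+O(\theta^3),& H&=256t-80m+O(\theta^2),\\
F&=J(0)t+\tfrac{128}3t^3-32tM+8M_1+O(\theta^4),\qquad& G&=G(0)+6t^2-3M+O(\theta^3).
\end{aligned}
\end{equation}
These formulas also hold for the Parisi measure, with $\ell=t_+$.

By Eqs.~\eqref{bminusa} and \eqref{w}, $\gamma$ is constant up to $O(\theta^2)$. Let
$\bar t$ be the midpoint of cell $j\ge1$. Equation~\eqref{mbar} gives
$m_j=2\bar t(1-5\ell)+O(\theta^3)$, so
$M(\ell)=(1-5\ell)(\ell^2-\epsilon^2)+O(\theta^4)$. Equation~\eqref{half} gives
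$R(0)=1/L-J(0)\epsilon^2/6+O(\theta^4)$, that is,
\[
u_2(0,0)=1-\theta-\tfrac13\epsilon^2(1-7\theta)+O(\theta^4).
\]
By Eq.~\eqref{stat}, $R$ has mean $1/L$ on each cell. So Eq.~\eqref{D} is the exact
identity $u_2(0,0)=1-(\ell-M(\ell))/L$. Comparing the two expressions gives
$\ell=\theta+2\theta^2+3\theta^3+(1-5\theta)(1-\frac23\eta^2)\ell^2+O(\theta^4)$, and
\begin{equation}\label{ell}
\ell=\theta+\big(3-\tfrac23\eta^2\big)\theta^2+\big(4-2\eta^2+\tfrac89\eta^4\big)\theta^3+O(\theta^4).
\end{equation}
Consequently, up to $O(\theta^3)$,
\[
J(0)=4(1-8\ell+58\ell^2-8\epsilon^2),\qquad G(0)=1-3\ell+12\ell^2-3\epsilon^2 .
\]

Write $t=\bar t+\tau$ in a cell, with $\bar t=0$ for $j=0$. To leading order,
\[
m=2\bar t,\qquad M=\bar t^{\,2}+2\bar t\tau,\qquad
M_1=\tfrac23\bar t^{\,3}+\tfrac13\bar t\epsilon^2+2\bar t^{\,2}\tau+\bar t\tau^2 .
\]
Thus $J=J(0)+24\bar t^{\,2}+96\bar t\tau+128\tau^2+O(\theta^3)$. Under each of the
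weights defining $\bar m_j$, $b_j$ and $b_0$, the mean of $\tau^2$ is $\epsilon^2/5$
to leading order. For $j\ge1$, the mean of $\tau$ is $0$ in $\bar m_j$ and
$\epsilon/5$ in $b_j$. Together with Eq.~\eqref{bminusa}, this gives
\[
b_j=J(0)+24\bar t^{\,2}+\tfrac{96}5\bar t\epsilon+\tfrac{128}5\epsilon^2+O(\theta^3),\qquad
\ln\frac{b_j}{a_j}=\tfrac{48}5\bar t\epsilon+O(\eta\theta^3).
\]
Summation yields $\lambda_j/\lambda_0=1+\frac{12}5(t_j^2-\epsilon^2)+O(\theta^3)$.
Since $\lambda_j/\lambda_0=\gamma_j^2b_j/(\gamma_0^2b_0)$, we get
$\gamma_j/\gamma_0=1-\frac95\bar t^{\,2}+O(\theta^3)$. We sum once more, using
$2\eta\sum_{i\le j}c_i^2=x_j(x_j^2-\eta^2)/3$, and find
$\theta\gamma_0=\ell[1+\frac35(\ell^2-\epsilon^2)+O(\theta^3)]$.

The normalized averages of $F$ and $G$ in Eq.~\eqref{mbar} are
$\bar t[J(0)+16\bar t^{\,2}+\frac{256}{15}\epsilon^2]+O(\theta^4)$ and
$G(0)+3\bar t^{\,2}+\frac65\epsilon^2+O(\theta^3)$. Altogether,
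\begin{align*}
t_j&=\ell x_j\big[1+\tfrac35\ell^2(1-x_j^2)\big]+O(\theta^4),\\
m_j&=2\bar t\big[1-5\ell+31\ell^2-\tfrac{29}{15}\epsilon^2+\bar t^{\,2}\big]+O(\theta^4),\qquad
\bar t=\ell c_j\big[1+\tfrac35\ell^2(1-c_j^2-3\eta^2)\big]+O(\theta^4),\\
\lambda_j&=\tfrac43\epsilon^2\big[1-8\ell+\tfrac{296}5\ell^2-\tfrac{26}5\epsilon^2+\tfrac{12}5t_j^2+O(\theta^3)\big].
\end{align*}
Substituting Eq.~\eqref{ell}, $q_j=t_j/L$ and $\Lambda_j=-L\lambda_j$ gives
Eqs.~\eqref{nearq}--\eqref{nearl}.

\section{Two estimates on the free-energy functional}\label{app:P}

\begin{lemma}
Let $m,\tilde m$ be order parameters at the same $\beta$. Put $\nu=m-\tilde m$ and
$N(t)=\int_t^L\nu$, and let $f$ belong to $m$. Then
\begin{equation}\label{convex}
P(\tilde m)\ge P(m)+\frac12\int f(\tilde m-m)\,dt+C^{-1}\|N\|_{L^2}^2 .
\end{equation}
If $\nu=0$ above $t^\sharp$, then for $0\le s\le1$
\begin{equation}\label{third}
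\Big|\frac{d^3}{ds^3}P(\tilde m+s\nu)\Big|\le C\,t^\sharp\|N\|_\infty^3 .
\end{equation}
\end{lemma}

\begin{proof}
The first estimate is a quantitative version of the argument in Ref.~\cite{AC2}. By
Refs.~\cite{AC2,JT}, $u(0,0)$ is the maximum of
\[
\mathbb E\Big[\ln\cosh\Big(W_L+\int_0^Lm\alpha\,dt\Big)-\frac12\int_0^Lm\alpha^2dt\Big]
\]
over progressively measurable $\alpha$ with $|\alpha|\le1$. The maximum is attained
at the martingale $\alpha_t=u_1(t,Y_t)$. We use this control for $\tilde m$, and put
\[
Z=\int\nu\alpha\,dt=\int Nu_2\,dW,\qquad S=\sech^2(|Y_L|+L).
\]
Since $|Z|\le L$, we have $\ln\cosh(Y_L-Z)\ge\ln\cosh Y_L-\alpha_LZ+\frac12SZ^2$.
Also $\mathbb E\alpha_LZ=\int\nu\av{u_1^2}dt$. This gives Eq.~\eqref{convex} with
$\frac12\mathbb ESZ^2$ as its last term.

The moment $\av{u_2}$ is nonincreasing, so
$R\ge(\mathbb E\sech^2Y_L)^2\ge C^{-1}$ and $\mathbb EZ^2\ge C^{-1}\|N\|_{L^2}^2$. The
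Burkholder inequality gives $\mathbb EZ^4\le C\|N\|_{L^2}^4$, and
$\mathbb ES^{-2}\le C$ because $|Y_L|\le|W_L|+L$. H\"older's inequality
\[
\mathbb EZ^2\le(\mathbb ESZ^2)^{1/2}(\mathbb EZ^4)^{1/4}(\mathbb ES^{-2})^{1/4}
\]
completes the proof of Eq.~\eqref{convex}.

For the second estimate, let $m_s=\tilde m+s\nu$, $u^{(k)}=\partial_s^ku$ and
$\cL_s=\partial_t+\frac12\partial_y^2+m_su_1\partial_y$. Then
\[
\cL_su^{(k)}=\frac k2N'\,\partial_s^{k-1}(u_1^2)
-\frac{m_s}2\sum_{0<i<k}\binom kiu_1^{(i)}u_1^{(k-i)} .
\]
We claim that $u^{(k)}=\sum_{i=0}^kN^iv_{k,i}$ for $k\ge1$, where the $v_{k,i}$ are
even in $y$, and $v_{k,i}$ and $\partial_tv_{k,i}$ are $O(\|N\|_\infty^{k-i})$
together with all their $y$-derivatives.

Assume the claim for all orders below $k$. Then
$\frac k2\partial_s^{k-1}(u_1^2)=\sum_{i<k}N^ig_i$, where $g_i$ and $\partial_tg_i$
are $O(\|N\|_\infty^{k-1-i})$ in the same sense. Each $g_i$ is a sum of products of
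two odd functions, so it vanishes at $y=0$. Set $v_{k,i+1}=g_i/(i+1)$, and define
$v_{k,0}$ as the remainder. The terms with $N'$ cancel in $\cL_sv_{k,0}$. What is
left is $O(\|N\|_\infty^k)$ and vanishes above $t^\sharp$. By Eq.~\eqref{lin},
$v_{k,0}=O(t^\sharp\|N\|_\infty^k)$, and its equation bounds $\partial_tv_{k,0}$.
This proves the claim. Since $u^{(3)}(0,0)=v_{3,0}(0,0)$, Eq.~\eqref{third}
follows.
\end{proof}

\section{Positivity of the Parisi density}\label{app:pos}

Theorem 1.1 of Ref.~\cite{Lopatto} asserts $\rho\ge0$. Strict positivity follows
from the estimates proved there, and we give the deduction for completeness. The
corresponding statement in a field is in Ref.~\cite{LopattoField}. For the endpoint
$q=0$, see also Sec.~5.2 of Ref.~\cite{Pei}.

Consider any order parameter and an open interval on which $m$ is a constant $a>0$.
Write the density of $Y_t$ as $e^{au-V}$, and put
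\[
\zeta=-\frac{u_3}{2u_2},\quad \mathcal Q=\zeta_y-au_2,\quad \mathcal N=V_y+\zeta-au_1,\quad
\Phi=2\zeta^2-au_2,\quad \mathcal K=\mathcal N^2-\mathcal N_y+\zeta^2+\zeta_y .
\]
Let $\pi$ be the law of $|Y_t|$ reweighted by $u_2^2/R$. We use three results of
Ref.~\cite{Lopatto}.

(a) For $y\ge0$ we have $0\le\mathcal Q\le1$, $\zeta\ge au_1$, $V_{yy}\ge1/t$ and
$V_{yyy}\le0$ (Propositions 3.1 and 4.1).

(b) Equation (1.15) there, whose second covariance is nonnegative by Lemma 5.5,
gives
\[
\Big(\frac d{dt}-\mathbb E_\pi\mathcal Q\Big)\frac{R'}{2R}\ge\frac12\operatorname{Cov}_\pi(\Phi,\mathcal K).
\]

(c) On the interval, $R$ is strictly decreasing and then strictly increasing, where
either part may be empty (Corollary 5.6).

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
By (a), $\mathcal N_y=V_{yy}+\mathcal Q\ge1/t$, and $\mathcal N(0)=0$. For $y\ge0$,
therefore,
\[
\Phi_y=4\zeta\mathcal Q+6a\zeta u_2\ge\partial_y(3a^2u_1^2),\qquad
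\mathcal K_y=2\mathcal N\mathcal N_y-V_{yyy}+2\zeta\mathcal Q\ge\partial_y(y^2/t^2).
\]
Writing the covariance with two independent copies, we get
$\operatorname{Cov}_\pi(\Phi,\mathcal K)\ge3a^2t^{-2}\operatorname{Cov}_\pi(u_1^2,y^2)$.

Fix $0<t\le t_+$ and let $a=m_*(t-)>0$. Replace $m_*$ by $a$ on $(t-s,t+s)$, apply
(b) at $t$, and let $s\to0$. Then $R'(t)\to F_*(t)-2aG_*(t)=0$ and
$R''(t)\to J_*(t)$. We obtain
\[
J_*(t)\ge3a^2t^{-2}R_*(t)\operatorname{Cov}_\pi(u_1^2,y^2)>0,
\]
since both functions are strictly increasing on $y\ge0$ and $Y_t$ has a density.

At $t=0$ we have $J_*(0)=u_4(0,0)^2$. Let $\varphi=\tanh y\,\sech^2y$. The odd
function $-u_3$ equals $2\varphi$ at $t=L$ and is annihilated by
$\partial_t+\frac12\partial_y^2+mu_1\partial_y+3mu_2$. For $y\ge0$ we have
$0\le u_1\le\min(1,y)$, so $|\varphi_{yy}|+|u_1\varphi_y|\le C\varphi$. Comparison on
the half-line gives $-u_3\ge2e^{-C(L-t)}\varphi$. Hence $u_4(0,0)<0$.

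Finally, we apply (c) on $(t_+,L)$, where $m_*=1$. The function $f_*$ is strictly
concave and then convex there, with $f_*(t_+)=f_*'(t_+)=0$ and $f_*(L)<0$. The
concave part is thus nonempty, and $f_*<0$ on it. On the convex part, $f_*$ is
negative at both ends and therefore throughout.
\end{proof}

\end{document}
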